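# Attaining the Outcome Goal on Average at Uniformly Minimal Cost in Learn-As-you-GO (LAGO) Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Learn-As-you-GO (LAGO) trial recommends the cheapest intervention package that is estimated to attain an outcome goal. With noisy estimates, the expected outcome under this recommendation can fall well short of the goal. We ask which recommendations attain the goal exactly in expectation, whatever the component effects, and how cheap they can be. The setting is the normal linear model with fixed center effects, known variances, beneficial components, linear cost and unbounded doses. We show that such goal-unbiased recommendations are equivalent to search plans for the first event of several Poisson processes, whose rates are the component effects. We then consider those that never cost more on average than the correctly rescaled stage 1 package. For two components and any stage 1 design, one of them is cheapest at all effect vectors simultaneously, up to an arbitrarily small loss of information. This fails for three or more components, but balanced designs still have a uniformly minimal cost among symmetric recommendations. When one component is the most cost-effective, the new recommendations differ from the usual one by $O_p(1/n)$. Truncating them at upper bounds that do not bind at the optimum leaves an exponentially small shortfall.

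*Keywords:* adaptive designs, convex order, optimal search, winner's curse.

## 1 Introduction

Adaptive trials use accumulating data to change their own course. In the Learn-As-you-GO (LAGO) design, what changes is a package of intervention components. After stage 1, the investigators fit an outcome model and recommend for stage 2 the cheapest package whose fitted mean outcome reaches a prespecified goal.

Nevo et al. (2021) developed the analysis of LAGO trials for binary outcomes. Bing et al. (2025a) treated continuous outcomes, and Bing et al. (2025b) added a power goal. Bui et al. (2026) introduced fixed center effects to remove confounding by indication. The theory in these articles is asymptotic, and it does not say how well a recommendation performs at a given sample size.

Bui et al. (2026) studied this by simulation, reporting the expected outcome and the mean cost of the recommended intervention. In a setting based on the EXTRA-CVD study, the goal was a 5 mmHg reduction in blood pressure, and the recommendation delivered 2.81 mmHg in expectation. For components that cannot do harm, they proposed using the stage 1 package as a lower bound. This gave 6.06 mmHg, but it prevents the trial from dropping an inefficient component. Bing (2026) also treats the selection of packages below the goal as a criterion when comparing LAGO with fixed designs.

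These findings suggest posing the LAGO optimization problem for the recommendation rule itself. Can a rule attain the goal in expectation for every value of the component effects, and which such rule has the least expected cost? Since expected cost is a function of the unknown effects, there is no evident reason for one rule to minimize it everywhere.

We give three main results. First, for any design and any number of components, we characterize the expected packages of all such rules through a search problem. Second, for two components, as in all the examples of Bui et al. (2026), the expected cost can be minimized at all effect vectors at once. The only side condition is that learning the composition must never cost more than keeping the stage 1 composition. Third, this uniform optimality fails for three or more components, but in balanced designs it holds among symmetric rules.

The closest earlier work concerns the reciprocal of a positive normal mean, which has an unbiased estimator based on the Mills ratio (Voinov and Nikulin, 1993). This settles the case of one component. Andrews and Armstrong (2017) used that estimator for instrumental variables, and combined several instruments by splitting and Rao–Blackwellization. We borrow their splitting device. Applied directly to LAGO, their construction would choose a composition and then scale it, which can be far from cheapest (Section 3). Berger et al. (1982) studied steering a linear response to a target under squared error loss. The bias caused by optimizing estimates is known as the optimizer's curse (Smith and Winkler, 2006), and corrections such as that of Gupta and Rusmevichientong (2021) estimate the value of a given policy. Safe policy learning gives guarantees that hold with high probability relative to a baseline (Cho et al., 2025). To our knowledge, neither the characterization nor the minimal costs below have appeared before.

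Section 2 gives the notation, assumptions and results. Section 3 works out an example in closed form, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 LAGO Notation and Assumptions

A package $x$ has $P$ components. Let $A_{ij}$ be the actual intervention received in stage 1 by participant $i$ of center $j$, and let $Y_{ij}$ be the outcome, with larger values better. We condition on the $A_{ij}$ and on the center characteristics.

**Assumption 1 (Main Model).** The stage 1 outcomes satisfy $Y_{ij}=\beta^\top A_{ij}+\gamma_j+\epsilon_{ij}$. The center effects $\gamma_j$ are fixed and unknown. The errors are independent $N(0,\sigma_j^2)$ with known variances. With $\bar A_j$ the mean intervention in center $j$, the information matrix
$$V=\sum_j\sigma_j^{-2}\sum_i(A_{ij}-\bar A_j)(A_{ij}-\bar A_j)^\top$$
is positive definite.

The weighted fixed effects estimator is then $\hat\beta\sim N(\beta,\Sigma)$, where $\Sigma=V^{-1}$. We work with the score $S=V\hat\beta\sim N(V\beta,V)$. Its density is
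$$e^{\beta^\top s-\beta^\top V\beta/2}\varphi_V(s),\tag{2.1}$$
where $\varphi_V$ is the $N(0,V)$ density. We write $E_0$ and $\Pr_0$ for expectations and probabilities under $S\sim N(0,V)$.

**Assumption 2 (Beneficial Components).** $\beta\in\mathcal B=(0,\infty)^P$.

**Assumption 3 (Linear Cost).** Any package in $[0,\infty)^P$ may be recommended. Components are measured in units of their cost, so that $C(x)=\sum_px_p$. All components of the stage 1 recommendation $x^{(1)}$ are positive, and $\pi=x^{(1)}/C(x^{(1)})$ is its vector of cost shares.

Upper bounds on the components are treated in Section 2.4.

The goal is an improvement of $\theta>0$ over no intervention. We state it this way because the model of Bui et al. (2026) has a stage 2 effect about which stage 1 carries no information, so an absolute level cannot be guaranteed. If $\beta$ were known, the goal would cost $\theta/\beta_{\max}$, where $\beta_{\max}=\max_p\beta_p$.

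A *rule* is a measurable function $x(S)$ with values in $[0,\infty)^P$. It is *goal-unbiased* if
$$E_\beta[\beta^\top x(S)]=\theta\quad\text{for all }\beta\in\mathcal B.\tag{2.2}$$

**Remark 1.** Nothing is gained by randomizing or by using the rest of the data. The center means are independent of $S$, and their expectations are free parameters. When these parameters are held fixed, $S$ is sufficient for $\beta$. Conditioning on $S$ then turns any recommendation into a rule with the same expected package. The lower bounds below therefore apply at each value of those parameters.

### 2.1 Goal-Unbiased Rules and Search Plans

Let $\mathcal Y$ be the set of paths $y:[0,\infty)\to[0,\infty)^P$ with nondecreasing coordinates and $C(y(u))=u$. Such paths are Lipschitz, so $\mathcal Y$ is compact under locally uniform convergence. A *search plan* chooses a path in $\mathcal Y$ after seeing $S$, possibly at random.

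The name comes from a thought experiment. Money is spent along the path, and spending on component $p$ produces events at Poisson rate $\beta_p$. The probability of no event by the time $u$ has been spent is $e^{-\beta^\top y(u)}$. The vector of expected amounts spent before the first event is therefore
$$M(\beta)=E_\beta\int_0^\infty e^{-\beta^\top y(u)}\,\dot y(u)\,du .\tag{2.3}$$
We call $C(M(\beta))$ the cost of the plan. Since $\beta^\top y(u)$ increases from $0$ to $\infty$, every plan satisfies
$$\beta^\top M(\beta)=1.\tag{2.4}$$

To turn a plan into a rule, suppose that a further score $H\sim N(W\beta,W)$ is available, independent of $S$ and of the path. Then $S+H$ is a score with information $V+W$. Define
$$Q(y)=\exp\left(-y^\top W^{-1}H-\tfrac12y^\top W^{-1}y\right),$$
$$\tilde x=\theta\int_0^\infty Q(y(u))\,\dot y(u)\,du,\qquad x=E[\tilde x\mid S+H].\tag{2.5}$$

**Theorem 1 (Equivalence).** *Under Assumptions 1–3, let $W$ be any positive definite matrix.*

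*(a) For every search plan with information $V$, the rule (2.5), which uses information $V+W$, is goal-unbiased and has $E_\beta x=\theta M(\beta)$ on $\mathcal B$.*

*(b) For every goal-unbiased rule $x$ with information $V$, there is a search plan with information $V+W$ such that $E_\beta x=\theta M(\beta)$ on $\mathcal B$.*

Since $W$ can be arbitrarily small, the two problems differ only by an arbitrarily small change in sample size. In a trial with information $V$, we apply (2.5) with $rV$ for the plan and $(1-r)V$ for $H$, where $0<r<1$. The result is a function of $\hat\beta$ alone, so no participants are set aside.

To prove (b), we use the integration by parts of Stein (1981) to rewrite (2.2) as a divergence equation. This equation describes a flow, in the sense of Beckmann (1952), that carries the null distribution of the score to infinity. Its streamlines form the search plan. Decomposing a smoothed flow into streamlines is a known method in optimal transport (Santambrogio, 2014).

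### 2.2 Uniformly Minimal Cost for Two Components

Some side condition is needed, because always using component 1 is optimal when $\beta_1>\beta_2$ and poor otherwise. The natural benchmark keeps the stage 1 composition and learns only the dose:
$$x^\pi=\theta\pi\int_0^\infty\exp\left(-u\,\pi^\top\hat\beta-\tfrac12u^2\pi^\top\Sigma\pi\right)du.$$
This is the Mills ratio rule, and it corresponds to the plan $y(u)=u\pi$. Its expected cost is $\theta/\pi^\top\beta$, the cost of the multiple of $x^{(1)}$ that attains the goal. We call a rule *economical* if it is goal-unbiased and
$$E_\beta C(x)\le\theta/\pi^\top\beta\quad\text{for all }\beta\in\mathcal B.$$

Below, $\operatorname{med}$ denotes the median of three numbers, $\Phi$ is the standard normal distribution function, and $\sigma_d^2=\operatorname{Var}(\hat\beta_1-\hat\beta_2)$.

**Theorem 2 (Uniformly Minimal Cost).** *Under Assumptions 1–3 with $P=2$, for every $V$ and $\pi$ there is a search plan $y^*$ whose cost $\Lambda_V(\beta)$ has the following properties.*

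*(a) Every economical rule satisfies $E_\beta C(x)\ge\theta\Lambda_V(\beta)$ for all $\beta\in\mathcal B$.*

*(b) For $0<r<1$, let $x_r$ be the rule (2.5) built from the plan $y^*$ for information $rV$. Then $x_r$ is economical, and*
$$E_\beta C(x_r)=\theta\Lambda_{rV}(\beta)\to\theta\Lambda_V(\beta)\quad\text{as }r\uparrow1,$$
*uniformly on compact subsets of $\mathcal B$.*

*(c) With $\omega=\Phi\{\Phi^{-1}(\pi_1)+(\beta_1-\beta_2)/\sigma_d\}$,*
$$\frac1{\beta_{\max}}\le\Lambda_V(\beta)\le\min\left\{\frac1{\pi^\top\beta},\ \frac{\omega}{\beta_1}+\frac{1-\omega}{\beta_2}\right\}.$$

*(d) Suppose that the row sums of $V$ are nonnegative, or equivalently that $\Sigma_{12}\le\min(\Sigma_{11},\Sigma_{22})$. Let $G_t(a)=\Pr_0(S_1\ge a,\ S_2\ge-t-a)$, and let $\ell(t)$ solve*
$$\int_{\ell(t)}^\infty G_t(a)\,da=\pi_1\int_{-\infty}^\infty G_t(a)\,da.$$
*Then one may take*
$$y_1^*(u)=\operatorname{med}\{0,\ S_1-\ell(u-S_1-S_2),\ u\},\qquad y_2^*(u)=u-y_1^*(u).\tag{2.6}$$

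Part (d) covers every design in which the two estimates are uncorrelated or negatively correlated. The plan (2.6) spends on one component until $S-y^*(u)$ meets a fixed curve, and then mixes the components so as to stay on that curve.

The proof first shows that an economical plan must spend in the shares $\pi$ on average when the components are tied. This parallels the passage from unbiased to similar tests (Lehmann and Romano, 2005, Chapter 4). Under that constraint, we construct a plan that makes the first coordinate of $S-y$ smallest in convex order on every line $s_1+s_2=\text{constant}$. The induction resembles proofs that serving the longest queue is optimal (Tassiulas and Ephremides, 1993).

### 2.3 Extension to More Than Two Components

Call the design *balanced* if $V$ is unchanged by permutations of the components and $\pi_p=1/P$ for all $p$. The *leveling plan* is
$$y_p(u)=(S_p-L(u))^+,$$
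where the level $L(u)$ is chosen so that $C(y(u))=u$. It has the water-filling form familiar from search theory (Koopman, 1957).

**Theorem 3 (Balanced Designs).** *Under Assumptions 1–3 with a balanced design, let $\mathcal E_1,\dots,\mathcal E_P$ be independent standard exponential variables, independent of $S$, and define*
$$\Lambda^{\mathrm{sym}}_V(\beta)=E_\beta\left[\frac1{\beta_I}\right],\qquad I=\arg\max_p\left(S_p-\frac{\mathcal E_p}{\beta_p}\right).$$

*(a) For every goal-unbiased rule and every $\beta\in\mathcal B$, the expected cost averaged over the permutations of $\beta$ is at least $\theta\Lambda_V^{\mathrm{sym}}(\beta)$.*

*(b) The rule $x_r$ built from the leveling plan for information $rV$ is economical. Its expected cost $\theta\Lambda_{rV}^{\mathrm{sym}}(\beta)$ is symmetric in $\beta$ and converges to $\theta\Lambda_V^{\mathrm{sym}}(\beta)$ as $r\uparrow1$.*

*(c) If $P\ge3$, no sequence of economical rules has expected costs converging, at every $\beta$, to the infimum over economical rules.*

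Thus $\theta\Lambda_V^{\mathrm{sym}}$ is the uniformly minimal cost among goal-unbiased rules that treat the components alike. This is an analogue of the theorem of Bahadur and Goodman (1952) on selecting the best population. Part (c) shows that Theorem 2 does not extend to any $P\ge3$.

### 2.4 Large Samples and Upper Bounds

No bounded rule is goal-unbiased, since its expected improvement tends to $0$ as $\beta\to0$. The next result shows how little is lost by truncation in large samples. Let $e_p$ be the $p$th unit vector, and let $x\wedge U$ be the componentwise minimum of $x$ and a vector $U$ of positive upper bounds.

**Theorem 4 (Large Samples).** *Let $V=nV_0$, and let $x_r$ be the rule of Theorem 2 or Theorem 3. Fix $V_0$, $r$, $U$ and $\beta\in\mathcal B$. There is a $c>0$ such that, as $n\to\infty$, the following hold.*

*(a) $E_\beta C(x_r)=\theta/\beta_{\max}+O(e^{-cn})$.*

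*(b) If $\beta_pU_p>\theta$ for every $p$ with $\beta_p=\beta_{\max}$, then*
$$0\le\theta-E_\beta[\beta^\top(x_r\wedge U)]=O(e^{-cn}).$$

*(c) If $\beta_p=\beta_{\max}$ for only one $p$, then $x_r=\theta e_p/\hat\beta_p+O_p(1/n)$.*

Under the conditions of (b) and (c), the usual LAGO recommendation equals $\theta e_p/\hat\beta_p$ with probability tending to one. The truncated rule then has the same limit and the same asymptotic distribution. In particular, it satisfies the Limiting Recommendations assumption of Bui et al. (2026).

**Remark 2.** Part (b) allows ties. Let $P=2$ and $\beta_1=\beta_2=\lambda$, with $\lambda U_p>\theta$ for both components. Outside an event of exponentially small probability, the usual recommendation yields the improvement $\theta\lambda/\max_p\hat\beta_p$. Since $E_\beta\max_p\hat\beta_p=\lambda+\sigma_d/\sqrt{2\pi}$, where here $\pi=3.14\ldots$, its expected shortfall is of exact order $n^{-1/2}$. That of $x_r\wedge U$ is exponentially small.

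## 3 Illustrative Example: Two Independent Estimates

Let $P=2$ and $\Sigma=\sigma^2I_2$, with equal stage 1 shares. Then $\ell(t)=-t/2$ in Theorem 2(d), so $y^*$ is the leveling plan. It spends $|D|$ on the leading component, where $D=S_1-S_2$, and then splits its spending equally. Given $D>0$, its cost is
$$\frac{1-e^{-\beta_1D}}{\beta_1}+\frac{2e^{-\beta_1D}}{\beta_1+\beta_2},$$
and the case $D<0$ is symmetric. Put $d=(\beta_1-\beta_2)/(\sqrt2\sigma)$. Integrating over $D\sim N\{(\beta_1-\beta_2)/\sigma^2,\,2/\sigma^2\}$ gives
$$\Lambda_V(\beta)=\frac{\Phi(d)}{\beta_1}+\frac{\Phi(-d)}{\beta_2}-\frac{(\beta_1-\beta_2)^2}{\beta_1\beta_2(\beta_1+\beta_2)}\,e^{\beta_1\beta_2/\sigma^2}\,\Phi\!\left(-\frac{\beta_1+\beta_2}{\sqrt2\sigma}\right).\tag{3.1}$$

The first two terms are the cost of selecting the leading component and then estimating its dose without bias. They diverge as $\beta_2\to0$, whereas $\Lambda_V(\beta)\le2/\beta_1$. The last term is the saving from mixing the components. Table 1 evaluates these formulas.

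**Table 1.** Expected cost of goal-unbiased rules, relative to the cost $\theta/\beta_1$ under known effects. The last two columns are limits as $r\uparrow1$.

| $(\beta_1,\beta_2)/\sigma$ | Keep the stage 1 shares | Select the leader | Minimum (3.1) |
|---|---|---|---|
| (1, 0.5) | 1.33 | 1.36 | 1.28 |
| (2, 1) | 1.33 | 1.24 | 1.20 |
| (4, 2) | 1.33 | 1.08 | 1.07 |
| (2, 0.2) | 1.82 | 1.91 | 1.26 |

In the first and last rows, selecting the leader costs more than keeping the stage 1 composition. The optimal plan improves on both in every row.

## 4 Discussion

This article treats the expected outcome and expected cost of a LAGO recommendation as the constraint and objective of an optimization problem. With two components, the problem has a solution that does not depend on the unknown effects, whatever the stage 1 design. No prior distribution or exchange rate between cost and shortfall is needed.

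The exact results require normal errors with known variances and a linear cost. The lower bounds concern rules that satisfy (2.2) with equality, and a rule allowed to overshoot at some effect vectors may be cheaper at others. Goal-unbiasedness is a statement about averages over trials. When stage 1 is very noisy, those averages depend on occasional large doses, so truncation can restore a substantial shortfall. The constants in Theorem 4 also depend on $r$, and we have not studied its best choice under truncation.

Open problems include the minimal cost when upper bounds bind at the optimum, and extensions to binary outcomes and to more than two stages. For unbalanced designs with $P\ge3$, Theorem 1 reduces the choice of a goal-unbiased rule to a search problem, which remains to be solved under Bayes or minimax criteria.

## References

Andrews, I. and Armstrong, T. B. (2017). Unbiased instrumental variables estimation under known first-stage sign. *Quantitative Economics* 8, 479–503.

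Bahadur, R. R. and Goodman, L. A. (1952). Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics* 23, 553–562.

Beckmann, M. (1952). A continuous model of transportation. *Econometrica* 20, 643–660.

Berger, J. O., Berliner, L. M. and Zaman, A. (1982). General admissibility and inadmissibility results for estimation in a control problem. *Annals of Statistics* 10, 838–856.

Bing, A. (2026). Recent adaptive designs that change the dose or the intervention during the trial: what they do and how they compare. arXiv:2612.41604.

Bing, A., Spiegelman, D., Nevo, D. and Lok, J. J. (2025a). Learn-As-you-GO (LAGO) trials: optimizing treatments and preventing trial failure through ongoing learning. *Biometrics* 81, ujaf061.

Bing, A., Spiegelman, D. and Lok, J. J. (2025b). Learn-As-you-GO (LAGO) trials: optimizing trials for effectiveness and power to prevent failed trials. arXiv:2509.11479.

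Bui, M. T., Longenecker, C. T., Bing, A., Spiegelman, D., Webel, A. R., Bosworth, H. B. and Lok, J. J. (2026). Addressing confounding by indication through (un)measured center characteristics in Learn-As-you-GO (LAGO) trials. arXiv:2604.13276.

Cho, B. M., Pop, A.-R., Evnine, A. and Kallus, N. (2025). SNPL: simultaneous policy learning and evaluation for safe multi-objective policy improvement. arXiv:2503.12760.

Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science* 67, 220–241.

Koopman, B. O. (1957). The theory of search. III. The optimum distribution of searching effort. *Operations Research* 5, 613–626.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Nevo, D., Lok, J. J. and Spiegelman, D. (2021). Analysis of "Learn-As-you-GO" (LAGO) studies. *Annals of Statistics* 49, 793–819.

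Santambrogio, F. (2014). A Dacorogna–Moser approach to flow decomposition and minimal flow problems. *ESAIM: Proceedings and Surveys* 45, 265–274.

Smith, J. E. and Winkler, R. L. (2006). The optimizer's curse: skepticism and postdecision surprise in decision analysis. *Management Science* 52, 311–322.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tassiulas, L. and Ephremides, A. (1993). Dynamic server allocation to parallel queues with randomly varying connectivity. *IEEE Transactions on Information Theory* 39, 466–478.

Voinov, V. G. and Nikulin, M. S. (1993). *Unbiased Estimators and Their Applications*, Vol. 1. Kluwer.

## Appendix A: Proofs of Theorems 1–4

Dividing rules by $\theta$, we take $\theta=1$ throughout.

### A.1 Proof of Equivalence Theorem 1

**Part (a).** Since $W^{-1}H\sim N(\beta,W^{-1})$, we have $E_\beta Q(y)=e^{-\beta^\top y}$ for each fixed $y$. The path is independent of $H$, so Tonelli's theorem gives $E_\beta\tilde x=M(\beta)$. The sum $S+H$ is sufficient, so the conditional expectation in (2.5) does not depend on $\beta$. It is finite almost everywhere and has mean $M(\beta)$. By (2.4), it is goal-unbiased.

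**Part (b).** Write $V'=V+W$ and define the vector field
$$F=(x\varphi_V)*\varphi_W.$$
By (2.1) and (2.2), $e^{\beta^\top s}x(s)\varphi_V(s)$ is integrable for each $\beta\in\mathcal B$. Each derivative of $\varphi_W$ is bounded by a constant multiple of $e^{-\beta^\top s}$. Hence $F$ is finite and smooth, and it may be differentiated under the convolution. Fubini's theorem gives
$$\int e^{\beta^\top s}F(s)\,ds=e^{\beta^\top V'\beta/2}E_\beta x.\tag{A.1}$$
Since $\int e^{\beta^\top s}\partial_p\varphi_W(s)\,ds=-\beta_pe^{\beta^\top W\beta/2}$, it also gives
$$-\int e^{\beta^\top s}\operatorname{div}F(s)\,ds=e^{\beta^\top V'\beta/2}\beta^\top E_\beta x=\int e^{\beta^\top s}\varphi_{V'}(s)\,ds.$$
These Laplace transforms converge absolutely and agree on an open set. Therefore
$$-\operatorname{div}F=\varphi_{V'}.\tag{A.2}$$

Let $\rho=\sum_pF_p$, which is positive everywhere because $x$ is not almost everywhere zero. The field $b=F/\rho$ is smooth and takes values in the unit simplex. The equation $\dot s=-b(s)$ thus defines a flow of diffeomorphisms $\Psi_u$ for all $u\in\mathbb R$. Let $D_u$ be the Jacobian determinant of $\Psi_u$. Liouville's formula $\dot D_u=-(\operatorname{div}b)(\Psi_u)D_u$ and (A.2) give
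$$\frac d{du}\{\rho(\Psi_u(s))D_u(s)\}=\varphi_{V'}(\Psi_u(s))D_u(s).$$
Integrate over $[-v,0]$, drop the nonnegative term at $-v$, and let $v\to\infty$. This yields
$$\rho(s)\ge\int_0^\infty\varphi_{V'}(\Psi_{-u}(s))D_{-u}(s)\,du.\tag{A.3}$$

For a score $S'$ with information $V'$, define $y(u)=S'-\Psi_u(S')$. This is a search plan, because $\dot y(u)=b(\Psi_u(S'))$. Multiply (A.3) by $e^{\beta^\top s}b(s)$, integrate over $s$, and substitute $s=\Psi_u(s')$. Componentwise,
$$\int e^{\beta^\top s}F(s)\,ds\ \ge\ \int\varphi_{V'}(s')\int_0^\infty e^{\beta^\top\Psi_u(s')}b(\Psi_u(s'))\,du\,ds'=e^{\beta^\top V'\beta/2}M(\beta).$$
By (A.1), $E_\beta x\ge M(\beta)$. Both vectors have inner product $1$ with the strictly positive vector $\beta$, so they are equal. ∎

### A.2 Proof of Uniformly Minimal Cost Theorem 2

**Step 1: a formula for the cost.** Put $\delta=\beta_1-\beta_2$ and $T=-(S_1+S_2)$. For a plan $y$, define
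$$R_t=S_1-y_1((t-T)^+),\qquad t\in\mathbb R.$$
Choosing a path is the same as choosing a Lipschitz function $R$ that equals $S_1$ until time $T$ and has slope in $[-1,0]$ afterwards. For $t\ge T$, we have $S-y(t-T)=(R_t,\,-t-R_t)$. By (2.1) and (2.3),
$$C(M(\beta))=e^{-\beta^\top V\beta/2}\int_{-\infty}^\infty e^{-\beta_2t}\,E_0[e^{\delta R_t};T\le t]\,dt.\tag{A.4}$$

Call a plan *neutral at $t$* if
$$E_0[S_1-R_t]=\pi_1E_0(t-T)^+,\tag{A.5}$$
and *neutral* if this holds for all $t$. The plan $y(u)=u\pi$ is neutral, with $R_t^\pi=S_1-\pi_1(t-T)^+$.

**Step 2: a plan whose cost never exceeds $1/\pi^\top\beta$ is neutral.** Fix $\beta_2>0$. By (A.4), the function
$$\delta\mapsto\int e^{-\beta_2t}E_0[e^{\delta R_t}-e^{\delta R^\pi_t};T\le t]\,dt$$
is nonpositive on $(-\beta_2,\infty)$ and vanishes at $0$. It is a difference of two Laplace transforms that are finite on this interval, so it can be differentiated under the integral. Its derivative at $0$ must vanish:
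$$\int e^{-\beta_2t}E_0[R_t-R_t^\pi]\,dt=0.$$
This holds for every $\beta_2>0$, and $E_0[R_t-R_t^\pi]$ is continuous in $t$. Uniqueness of Laplace transforms gives (A.5).

**Step 3: a least neutral plan.** We construct a neutral plan $R$ such that, for every neutral plan $R'$ and all real $t$ and $a$,
$$E_0[(R_t-a)^+;T\le t]\le E_0[(R'_t-a)^+;T\le t].\tag{A.6}$$
If both plans are neutral at $t$, then $E_0[R_t;T\le t]=E_0[R_t';T\le t]$. For each $a$, (A.6) is then equivalent to
$$E_0[(a-R_t)^+;T\le t]\le E_0[(a-R'_t)^+;T\le t].\tag{A.7}$$

Fix a positive integer $m$. Let $t_k=-m+k2^{-m}$ for $k\ge0$, and set $t_{-1}=-\infty$ and $R_{-\infty}=S_1$. With $h_k=(t_k-\max(T,t_{k-1}))^+$, define recursively
$$R_{t_k}=\operatorname{med}\{R_{t_{k-1}}-h_k,\ \ell_k,\ R_{t_{k-1}}\}.$$
The constant $\ell_k$ is chosen so that $E_0[R_{t_{k-1}}-R_{t_k}]=\pi_1E_0h_k$. This is possible because the left side decreases continuously from $E_0h_k$ to $0$ as $\ell_k$ runs through $\mathbb R$. Linear interpolation on each nonempty interval $[\max(T,t_{k-1}),t_k]$ gives a plan that is neutral at every $t_k$.

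We prove (A.6) at $t_k$ by induction on $k$. For $a\ge\ell_k$,
$$\begin{aligned}E_0[(R_{t_k}-a)^+;T\le t_k]&=E_0[(R_{t_{k-1}}-h_k-a)^+;T\le t_k]\\&\le E_0[(R'_{t_{k-1}}-h_k-a)^+;T\le t_k]\\&\le E_0[(R'_{t_k}-a)^+;T\le t_k].\end{aligned}$$
For the first inequality, split the event $\{T\le t_k\}$ in two. On $\{T\le t_{k-1}\}$, which is empty when $k=0$, we have $h_k=2^{-m}$ and the induction hypothesis applies. On the remainder, $R_{t_{k-1}}=R'_{t_{k-1}}=S_1$. The second inequality uses $R'_{t_k}\ge R'_{t_{k-1}}-h_k$.

For $a\le\ell_k$, we have $(a-R_{t_k})^+=(a-R_{t_{k-1}})^+$. The same split, with (A.7) at $t_{k-1}$ and the bound $R'_{t_k}\le R'_{t_{k-1}}$, gives (A.7) at $t_k$. This completes the induction.

Now let $m\to\infty$. Under $\Pr_0$, the laws of $(S,y)$ for these plans have a common first marginal, and $\mathcal Y$ is compact. A subsequence therefore converges weakly. The conditional law of the path given $S$ under the limit defines the plan $y^*$.

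For fixed $t$ and $a$, the integrands in (A.5) and (A.6) are continuous in $(S,y)$ outside the null set $\{T=t\}$. They are bounded by $|S_1|+|t-T|+|a|$, an integrable function of $S$ alone. Their expectations thus converge. Every dyadic rational $t$ belongs to the grid for all large $m$, so $y^*$ satisfies (A.5) and (A.6) at such $t$. Continuity extends both statements to all $t$.

For $\delta>0$,
$$e^{\delta z}=\delta^2\int e^{\delta a}(z-a)^+\,da,$$
and for $\delta<0$ the same identity holds with $(a-z)^+$. Hence (A.4), (A.6) and (A.7) show that the cost $\Lambda_V(\beta)$ of $y^*$ is minimal among neutral plans at every $\beta\in\mathcal B$.

**Step 4: parts (a)–(c).** Replacing $S$ by $S/\sqrt r$ and $y(u)$ by $y(\sqrt r\,u)/\sqrt r$ maps the neutral plans for information $rV$ bijectively onto those for information $V$. It follows that
$$\Lambda_{rV}(\beta)=\sqrt r\,\Lambda_V(\sqrt r\,\beta),\qquad r>0.\tag{A.8}$$
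By (A.4), $\Lambda_V$ is a continuous factor times a Laplace transform that is finite on $\mathcal B$. It is therefore continuous there, and $\Lambda_{rV}\to\Lambda_V$ locally uniformly as $r\to1$.

Let $x$ be economical and let $r>1$. Theorem 1(b) gives a plan with information $rV$ and the same cost. That plan is neutral by Step 2, so $E_\beta C(x)\ge\Lambda_{rV}(\beta)$. Letting $r\downarrow1$ proves (a).

Since the plan $u\pi$ is neutral, $\Lambda_{rV}(\beta)\le1/\pi^\top\beta$ for every $r$. Theorem 1(a) now proves (b).

The lower bound in (c) follows from (2.4). For the remaining upper bound, consider the plan that spends only on component 1 if $\hat\beta_1-\hat\beta_2>-\sigma_d\Phi^{-1}(\pi_1)$, and only on component 2 otherwise. This event has $\Pr_0$-probability $\pi_1$. It is independent of $T$, because $\operatorname{Cov}(\hat\beta,S)$ is the identity matrix. The plan is thus neutral, and its cost is $\omega/\beta_1+(1-\omega)/\beta_2$.

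**Step 5: part (d).** Let $w=(w_1,w_2)$ be the vector of row sums of $V$, normalized to sum to one. By assumption, $w\ge0$. Under $\Pr_0$, we can write $S_1=\xi-w_1T$ with $\xi$ independent of $T$. For bounded measurable $g$,
$$\int g(a)G_t(a)\,da=E_0\int_0^{(t-T)^+}g(S_1-v)\,dv=\int_{-\infty}^t\Pr\nolimits_0(T\le t')\,\Gamma(t')\,dt',\tag{A.9}$$
where we substituted $t'=T+v$ and put
$$\Gamma(t')=E_0[g\{\xi-w_1t'-w_2(t'-T)\}\mid T\le t'].$$

Given $T\le t'$, the variable $t'-T$ has density proportional to $\exp\{(t'v-v^2/2)/\operatorname{Var}T\}$ on $v\ge0$. This family has a monotone likelihood ratio, so it is stochastically increasing in $t'$. Thus $\Gamma$ is nonincreasing whenever $g$ is nondecreasing.

By (A.9), the mean of $g$ under the density proportional to $G_t$ is a weighted average of $\Gamma$ over $(-\infty,t]$, with a weight function that does not depend on $t$. This mean is nonincreasing in $t$, and hence so is the quantile $\ell(t)$. Exchanging the two components shows in the same way that $-t-\ell(t)$ is nonincreasing. Each of the three functions inside the median in (2.6) is therefore nondecreasing and 1-Lipschitz in $u$, and (2.6) is a search plan.

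Taking $g(a)=\mathbb 1[a>\ell(t)]$ in (A.9) shows that this plan is neutral. Moreover,
$$R_t=\operatorname{med}\{S_1-(t-T)^+,\ \ell(t),\ S_1\}.$$
The case $k=0$ of the induction in Step 3, with $t_0=t$, gives (A.6) at every $t$. The plan therefore has cost $\Lambda_V$. ∎

### A.3 Proof of Balanced Designs Theorem 3

**Parts (a) and (b).** Fix $\beta$, and let $f(s)$ be the average of $e^{\beta^\top s}$ over the permutations of $\beta$. The function $f$ is smooth, convex and symmetric. Since permutations preserve $\beta^\top V\beta$, the permutation average of the cost of a plan is
$$e^{-\beta^\top V\beta/2}E_0\int_0^\infty f(S-y(u))\,du.$$

Fix $u>0$, let $\bar y$ be the value of the leveling plan at $u$, and put $g=\nabla f(S-\bar y)$. For a symmetric convex function, equal coordinates have equal partial derivatives, and a larger coordinate has a partial derivative at least as large. The coordinates with $\bar y_p>0$ are among the largest coordinates of $S-\bar y$, so $g^\top\bar y=u\max_pg_p$. For any $y\ge0$ with $C(y)=u$, convexity gives
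$$f(S-y)\ge f(S-\bar y)+g^\top(\bar y-y)\ge f(S-\bar y).$$
The leveling plan thus minimizes the averaged cost among all plans. Its own cost is symmetric in $\beta$.

To compute that cost, let component $p$ produce its first event when $y_p$ reaches $\mathcal E_p/\beta_p$. Under the leveling plan, this happens when the level falls to $S_p-\mathcal E_p/\beta_p$. Hence $I$ is the component that produces the first event, and
$$\Pr(I=p\mid S)=\beta_p\int_0^\infty e^{-\beta^\top y(u)}\dot y_p(u)\,du.$$
It follows that $M_p(\beta)=\Pr_\beta(I=p)/\beta_p$, so the cost is $\Lambda_V^{\mathrm{sym}}(\beta)$.

The plan $u\pi$ has symmetric cost, which gives $\Lambda_V^{\mathrm{sym}}(\beta)\le1/\pi^\top\beta$. The rescaling in Step 4 of Section A.2 preserves the leveling plan. Hence (A.8) and continuity hold for $\Lambda^{\mathrm{sym}}$ as well. Parts (a) and (b) now follow from Theorem 1 as in that step.

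**Part (c).** Let $\underline\Lambda$ be the pointwise infimum of the expected costs of economical rules. Part (b) gives $\underline\Lambda\le\Lambda_V^{\mathrm{sym}}$. If one sequence approached $\underline\Lambda$ everywhere, part (a) would force $\underline\Lambda=\Lambda_V^{\mathrm{sym}}$. We show that this equality is false.

Treat the equal mixture of components $2,\dots,P$ as one component, with effect $\bar\beta=(\beta_2+\dots+\beta_P)/(P-1)$. Let $\tilde V$ be the covariance matrix of $(S_1,\,S_2+\dots+S_P)$. By balance, this pair has mean $\tilde V(\beta_1,\bar\beta)^\top$, and $\tilde V$ has positive row sums. Theorem 2 with shares $(1/P,\,1-1/P)$ gives rules that are economical in the $P$-component problem. Thus
$$\underline\Lambda(\beta)\le\Lambda_{\tilde V}(\beta_1,\bar\beta).$$

Take $\beta_1\ne\beta_2=\dots=\beta_P$. Formula (A.4) then holds for any $P$-component plan, with $T=-\sum_pS_p$. Let $R$ correspond to the leveling plan, and let $R^*$ correspond to the plan (2.6) for $\tilde V$. Both satisfy (A.5) with $\pi_1=1/P$, the former by symmetry. Their cost difference is therefore a positive multiple of
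$$\int e^{-\beta_2t}E_0[\psi_t(R_t)-\psi_t(R_t^*);T\le t]\,dt,\qquad\psi_t(a)=e^{\delta a}-\delta e^{\delta\ell(t)}a.$$
The function $\psi_t$ is strictly convex with its minimum at $\ell(t)$. Hence $R_t^*$ is its unique minimizer on $[S_1-(t-T),S_1]$, an interval that also contains $R_t$.

Now $R_t^*$ is a function of $(S_1,T)$. Condition on $(S_1,T)$ with $T<t$ and $S_1>-T/P$. With positive probability $S_1$ is the largest score, and then $R_t<S_1$. Since $P\ge3$, with positive probability $S_2-S_1>t-T$, and then $R_t=S_1$. So $R_t\ne R_t^*$ with positive probability for every $t$. The integral is positive, and $\underline\Lambda(\beta)<\Lambda_V^{\mathrm{sym}}(\beta)$. ∎

### A.4 Proof of Large Samples Theorem 4

Let $y$ be the plan that defines $x_r$, and let $M=E_\beta x_r$. Put $W=(1-r)nV_0$ and $\tilde\beta=W^{-1}H$. The constant $c>0$ may be decreased from line to line.

**Part (a).** In the setting of Theorem 2, apply its part (c) with information $rV$. In the setting of Theorem 3, compare with the plan that spends only on the component with the largest estimate, whose cost is symmetric. In both cases, the comparison plan selects a component with $\beta_p<\beta_{\max}$ with probability $O(e^{-cn})$. With (2.4), this gives
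$$0\le\sum_p(\beta_{\max}-\beta_p)M_p=\beta_{\max}C(M)-1=O(e^{-cn}).\tag{A.10}$$

**Part (b).** The shortfall equals $\sum_p\beta_pE_\beta(x_{r,p}-U_p)^+$. The terms with $\beta_p<\beta_{\max}$ are $O(e^{-cn})$ by (A.10).

Let $\beta_p=\beta_{\max}$, and let $\mathcal N=\{b\in\mathcal B:b_pU_p>1\}$, an open neighborhood of $\beta$. If $\tilde\beta\in\mathcal N$, then
$$\tilde x_p\le\int_0^\infty e^{-\tilde\beta_py_p(u)}\dot y_p(u)\,du\le1/\tilde\beta_p<U_p.$$
Jensen's inequality therefore gives $E_\beta(x_{r,p}-U_p)^+\le E_\beta[\tilde x_p;\tilde\beta\notin\mathcal N]$.

For fixed $y$, the variable $e^{\beta^\top y}Q(y)$ is the likelihood ratio that shifts the mean of $\tilde\beta$ by $-W^{-1}y$. Thus
$$E_\beta[Q(y);\tilde\beta\notin\mathcal N]=e^{-\beta^\top y}\Pr\nolimits_\beta(\tilde\beta-W^{-1}y\notin\mathcal N).$$
For a sufficiently small $\kappa>0$, the last probability is $O(e^{-cn})$ uniformly over $y\ge0$ with $C(y)\le\kappa n$. Also, $e^{-\beta^\top y(u)}\le e^{-u\min_q\beta_q}$ and $0\le\dot y_p\le1$. Integrating separately over $u\le\kappa n$ and $u>\kappa n$ proves (b).

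**Part (c).** Say $p=1$. Let $\tilde x^\circ$ and $x^\circ$ be given by (2.5) for the plan $ue_1$. The difference $\tilde\beta-\hat\beta$ is $N(0,W^{-1}-\Sigma)$ and independent of $\hat\beta$, so
$$x^\circ=e_1\int_0^\infty e^{-u\hat\beta_1-u^2\Sigma_{11}/2}\,du.$$
When $\hat\beta_1>0$, the inequality $1-e^{-a}\le a$ gives
$$0\le1/\hat\beta_1-x_1^\circ\le\Sigma_{11}/\hat\beta_1^3=O_p(1/n).$$
It now suffices to show that $E_\beta\|\tilde x-\tilde x^\circ\|_1=O(e^{-cn})$, because conditioning cannot increase this distance.

Let $k(u)=u-y_1(u)$ be the spending on the other components. Then
$$\|\tilde x-\tilde x^\circ\|_1\le\int_0^\infty\left\{2Q(y(u))\dot k(u)+|Q(y(u))-Q(ue_1)|\right\}du.$$
The first term contributes $2\sum_{q>1}M_q=O(e^{-cn})$ in expectation, by (A.10).

For the second term, recall that the $L^1$ distance between two normal densities with the same covariance is at most the Mahalanobis distance between their means. The likelihood ratio representation in part (b) then gives, for a constant $B$ that does not depend on $n$,
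$$E_\beta\left[|Q(y(u))-Q(ue_1)|\ \middle|\ y\right]\le\left(e^{-\beta^\top y(u)}-e^{-\beta_1u}\right)+Be^{-\beta_1u}k(u).$$
With $\Delta=\beta_1-\max_{q>1}\beta_q>0$, we have
$$e^{-\beta^\top y(u)}-e^{-\beta_1u}\ge\Delta e^{-\beta_1u}k(u).$$
The second term therefore contributes at most $(1+B/\Delta)\{C(M)-1/\beta_1\}$, which is $O(e^{-cn})$ by (A.10). ∎
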